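# A Sharp, Dimension-Free Error Floor for Federated Quantization-Aware Training with Round-to-Nearest

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) serves devices that run a shared model at different bit-widths, and quantization-aware local training prepares the model for them. Gupta et al. (2022) proved that such training drives the squared gradient norm down to a floor of order $L^2D\Delta^2$, where $L$ is the smoothness constant, $D$ the number of parameters and $\Delta$ the quantization step. In this work we remove $D$ from the floor without changing the training algorithm. Rounding remains deterministic, and only the initial weights are randomized. If the Hessians are dominated by a matrix of trace $\tau$ and the initial suboptimality is $\delta$, the floor is
$$\widetilde\Theta\big(\min\{L^2D\Delta^2,\ L\Delta\sqrt{\delta\tau}\}\big).$$
The upper bound covers non-convex losses, local steps, partial participation and multiple bit-widths. The lower bound holds at every round, already for convex losses and exact gradients. Neither the random start nor the curvature condition can be dropped.

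## 1 Introduction

In cross-device FL, clients train one model together and later run it on accelerators of differing precision. Quantization-Aware Training (QAT) accounts for this by computing gradients at rounded weights and applying them to full-precision shadow weights. Gupta et al. [1] combined Federated Averaging (FedAvg) with QAT, with a multi-bit variant (MQAT), and with additive pseudo-quantization noise (APQN). Their Theorem 3.1 bounds $\min_t\|\nabla F(w_t)\|^2$ by the usual FedAvg terms plus a floor. For QAT and MQAT this floor is at least $\frac{16}{3}L^2DR^2$, where $R=\Delta/2$.

The factor $D$ is a serious restriction. The initial point already satisfies $\|\nabla F(w_1)\|^2\le 2L\delta$, so the theorem says nothing once $D\gtrsim\delta/(L\Delta^2)$.

If fresh independent noise replaces rounding, it is easy to do better, because such noise has little energy in the few directions of high curvature. Round-to-nearest offers no such independence. Its errors are determined by the weights and feed back into them. Training can also collect many weights at rounding thresholds, where their errors add up coherently. We determine how fast this coherence can build up.

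Our contributions are as follows.

- We prove that, from a random start, $D$ in the theorem of [1] can be replaced by $d(1+h)$, up to logarithms. Here $d=\tau/L$ is an effective dimension and $h$ is the total learning rate in units of $1/L$. The guarantee extends to the rounded model at every bit-width (Theorem 3.1).
- We deduce a floor $\widetilde O(L\Delta\sqrt{\delta\tau})$ with no dependence on $D$, not even a logarithmic one (Corollary 3.2).
- We prove a matching lower bound. In high dimension, the worst-case floor of this algorithm is therefore linear in $\Delta$ rather than quadratic (Theorem 3.3).

## 2 Preliminaries

### 2.1 Federated Averaging

There are $S$ clients with losses $F_s(w)=\mathbb E_\xi f_s(w;\xi)$, where $w\in\mathbb R^D$. The global loss $F=\frac1S\sum_sF_s$ has finite infimum $F^*$.

In round $t=1,\dots,T$, FedAvg [2] draws a set $\mathcal S_t$ of $n$ clients uniformly without replacement. Each takes $K$ local steps with learning rate $\eta_c$. The server applies their mean displacement with learning rate $\eta_s$. We write $\eta=\eta_s\eta_cK$.

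### 2.2 Quantization Robustness

The trained model should remain good after rounding to any bit-width in a finite set $B$. For $b\in B$, the quantizer and its error act coordinatewise:
$$Q(w,b)=\Delta_b\lfloor w/\Delta_b+1/2\rfloor,\qquad e_b(w)=Q(w,b)-w. \tag{1}$$
The points of $\Delta_b(\mathbb Z+\frac12)$ are the *thresholds*. We put $\Delta=\max_b\Delta_b$ and $R=\Delta/2$.

## 3 Quantization-Aware Federated Learning from a Random Start

**QAT and MQAT.** We study Algorithm 2 of [1] with rounding. Each sampled client draws a bit-width $b\in B$, sets $w^s_{t,0}=w_t$ and takes the local steps below, after which the server averages:
$$w^s_{t,k+1}=w^s_{t,k}-\eta_c\nabla f_s\big(Q(w^s_{t,k},b);\xi^s_{t,k}\big),\qquad w_{t+1}=w_t+\frac{\eta_s}{n}\sum_{s\in\mathcal S_t}(w^s_{t,K}-w_t).$$
QAT is the case $|B|=1$. Clients, bit-widths and mini-batches are drawn independently of one another and of $w_1$. Bit-widths fixed per client are also allowed.

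**Convergence analysis.** The first three assumptions follow [1].

**Assumption 1 (Lipschitz gradient).** Every $\nabla F_s$ is $L$-Lipschitz.

**Assumption 2 (Bounded variance).** At every $w$, mini-batch gradients are unbiased with variance at most $\sigma_l^2$, and $\frac1S\sum_s\|\nabla F_s(w)-\nabla F(w)\|^2\le\sigma_g^2$.

**Assumption 3 (Bounded quantization noise).** No clipping occurs, so the quantizer is given by (1).

We add two more.

**Assumption 4 (Effective dimension).** There are a matrix $M\succeq0$ and a number $\tau\ge L$ with $\|M\|\le L$ and $\operatorname{tr}M\le\tau$ such that the following holds. Every $f_s(\cdot;\xi)$ has a Lipschitz gradient, and $-M\preceq\nabla^2f_s(\cdot;\xi)\preceq M$ almost everywhere. We put $d=\tau/L$.

The algorithm does not know $M$, and the eigenvectors of $M$ need not be related to the grid. Additive gradient noise of any covariance is allowed. For example, take $f=\varphi_\xi(\langle a_\xi,w\rangle)$ with $|\varphi_\xi''|\le1$. Suppose that in some orthonormal basis the $j$-th coordinate of every $a_\xi$ has magnitude at most $j^{-2}$. Then $M=\frac{\pi^2}{6}\operatorname{diag}(j^{-2})$ in that basis gives $d\le\pi^2/6$ for every $D$.

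**Assumption 5 (Random start).** We have $w_1=\bar w+u$ with $\bar w$ fixed. The coordinates of $u$ are independent, centered, bounded by $\Delta$ in magnitude, and uniform modulo $\Delta_b$ for each $b\in B$.

For QAT one can take $u$ uniform on $[-\Delta/2,\Delta/2)^D$. By conditioning, this also covers ordinary uniform initialization on intervals whose length is a multiple of $\Delta$. For MQAT one can add one independent uniform vector per bit-width. The steps $\Delta_b\propto1/(2^b-1)$ of [1] then satisfy $\sum_b\Delta_b/2\le\Delta$, as required. The perturbation raises the expected initial loss by at most $\tau\Delta^2/2$.

Let $\delta\ge\mathbb EF(w_1)-F^*$, and define
$$h=L\eta T,\qquad N=T(nK+|B|),\qquad \nu^2=\frac{\sigma_l^2}{K}+\sigma_g^2,\qquad \sigma^2=\frac{\sigma_l^2}{nK}+\frac{S-n}{n(S-1)}\sigma_g^2 .$$
The last term is zero when $n=S$. Throughout, $C$ denotes an absolute constant.

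**Theorem 3.1.** *Suppose Assumptions 1–5 hold, $\eta_c\le\frac1{10LK}$ and $\eta_c\le\frac1{2LK\eta_s}$. Then FedAvg-QAT and FedAvg-MQAT satisfy*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_t)\|^2\le\frac{10\delta}{\eta T}+10L\eta\sigma^2+10(L\eta_cK)^2\nu^2+5L^2D_{\rm eff}R^2, \tag{2}$$
*where*
$$D_{\rm eff}=\min\Big\{D,\ C\big(d(1+h)\log(2+h)+\log N\big)\Big\}.$$
*Moreover, for every $t\le T$ and $b\in B$,*
$$\mathbb E\|\nabla F(Q(w_t,b))-\nabla F(w_t)\|^2\le L^2D_{\rm eff}R^2. \tag{3}$$
*Under Assumptions 1–3 alone, both bounds hold with $D_{\rm eff}=D$.*

The theorem admits all learning rates allowed in [1], and its floor is never larger than theirs. The first three terms of (2) are the familiar FedAvg terms [3, 4, 5]. The new content is $D_{\rm eff}$.

Longer training decreases the first term of (2) and increases the last. Balancing them gives the following.

**Corollary 3.2.** *Suppose Assumptions 1–5 hold and $\delta\ge\tau\Delta^2$. Put $h_*=\sqrt{\delta/\tau}/\Delta$. For $T\ge10h_*$, $\eta_s\ge1$ and $\eta=h_*/(LT)$,*
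$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_t)\|^2\le CL\Delta\sqrt{\delta\tau}\,\log N+10\Big(\frac{h_*}{nT}+\frac{h_*^2}{T^2}\Big)\nu^2 .$$

The second term falls below the first for a value of $T$ that is polynomial in the problem parameters and independent of $D$. To reach gradient norm $\varepsilon$, the bound of [1] needs $\Delta\lesssim\varepsilon/(L\sqrt D)$. By Corollary 3.2, a step of order $\varepsilon^2/(L\sqrt{\delta\tau})$, up to a logarithm, suffices for every model size.

**Tightness.** The next result shows that tuning the learning rates or the stopping time cannot improve this floor beyond the logarithm.

**Theorem 3.3.** *Let $1\le d<D$ be integers, $\tau=dL$ and $\delta\ge\tau\Delta^2$. Consider FedAvg-QAT with identical clients, exact gradients, any $K$, any $\eta_s\ge1$ and any $\eta\le1/L$.*

*(a) There is a convex $F$ satisfying Assumptions 1 and 4 with the following property. For every $w_1\in[-\Delta/2,\Delta/2)^D$ we have $F(w_1)-F^*\le\delta$ and*
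$$\inf_{t\ge1}\|\nabla F(w_t)\|^2\ge2^{-12}\min\{L^2D\Delta^2,\ L\Delta\sqrt{\delta\tau}\}.$$

*(b) There are an $L$-smooth convex quadratic $F$ of rank one and a fixed $w_1$ with $F(w_1)-F^*\le\delta$ such that*
$$\inf_{t\ge1}\|\nabla F(w_t)\|^2\ge2^{-5}\min\{L^2D\Delta^2,\ L\delta\}.$$

Part (a) applies to the uniform random start. With $d=D-1$, it also shows that smoothness alone cannot remove the factor $D$. Part (b) shows that Assumption 4 alone cannot remove it either.

**Idea of the proof.** For a displacement chosen independently of $u$, the rounding errors are independent and centered. The actual displacement depends on $u$ through a discontinuous map, so we bound the complexity of its range. We show that the range is covered by $\exp(\widetilde O(d(1+h)))$ small ellipsoids as long as all earlier rounding errors were incoherent. We then show that rounding errors are incoherent uniformly over each ellipsoid, with overwhelming probability. An induction over the rounding operations combines the two facts. The full proofs are in the appendix.

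APQN needs none of this. Its noise $r$ is fresh, so $\mathbb E\,r^\top Mr\le\tau\Delta^2/12$ directly, and Section A.4 gives a floor $O(L\tau\Delta^2)$. By Theorem 3.3(a), the floor of true rounding can exceed that of its usual noise model by a factor of order $h_*$.

## 4 Related Work

**Quantization-aware training.** Li et al. [6] analyzed training with shadow weights by bounding the Euclidean norm of the rounding error, and [1] follows this route. Nikdan et al. [7] obtain a non-convex floor proportional to the total rounding variance for training without shadow weights.

The closest recent work is by Xu et al. [8]. They study QAT through an idealized model in which the positions of the weights inside their cells stay uniform. They then design a randomized method on the grid. Its floor is $\frac14\Delta^2\sum_jL_j^2$ at best, where $\operatorname{diag}(L_j)$ dominates the Hessian. For the rank-one Hessian $\frac LD\mathbf 1\mathbf 1^\top$ this is still at least $L^2D\Delta^2/4$. We assume uniformity only at initialization, and prove how long its effect survives under the true dynamics.

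**Quantization robustness and effective dimension.** Better dependence on dimension is known when every rounding is random. Li and De Sa [9] give dimension-free convex bounds under $\ell_1$-type conditions. Kim and Park [10] obtain rank-dependent errors for a class of quadratics. Kwun et al. [11] relate randomized rounding to a curvature regularizer. These arguments rely on unbiased rounding.

Trace conditions like Assumption 4 appear in zeroth-order optimization [12, 13], where they are imposed on the average loss. We know of no earlier result that uses such a condition to remove $D$ for non-convex QAT with deterministic rounding.

**Quantization in FL.** Wang et al. [14] combine deterministic QAT on clients with stochastically rounded communication. For convex losses they obtain a floor in function value proportional to $\sqrt D\Delta$. Our handling of client drift follows [3, 4, 5].

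**Proof techniques.** The Gaussian perturbation in Lemma A.2 is adapted from PAC-Bayesian margin bounds [15]. In Lemma A.4, each eigendirection is refined at a rate proportional to its eigenvalue. This idea comes from data-rate theorems in control [16].

## 5 Discussion

Deterministic rounding from a random start is initially no more harmful than independent noise. In the worst case, its effective dimension then grows linearly with training time. This growth, rather than the parameter count, sets the floor of FedAvg-QAT in high dimension.

The result has limits. A logarithm separates the two bounds. Assumption 4 asks for one majorant shared by all mini-batch losses, and we do not know whether a condition on $F$ alone suffices. The lower bound concerns the server weights, as does the theorem of [1], and the rounded model may do better. As in that theorem, clipping and activation quantization are not treated.

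# Appendix

## A Convergence analysis from a random start

### A.1 Notation and definitions

We write $\mathbb B$ for the closed Euclidean unit ball, $\|x\|_P^2=x^\top Px$, and $g\sim\mathcal N(0,I_D)$. The Gaussian width of a nonempty bounded set $Y$ is $W(Y)=\mathbb E\sup_{y\in Y}\langle g,y\rangle$. We use four standard facts [17, 18].

- **(F1) Sudakov–Fernique.** If $\psi:\mathbb R^D\to\mathbb R^D$ is Lipschitz, then $W(\psi(Y))\le\operatorname{Lip}(\psi)W(Y)$.
- **(F2) Sudakov minoration.** There is an absolute constant $C_0\ge1$ such that, if $Y$ contains $m$ points at mutual distances at least $\epsilon$, then $\epsilon\sqrt{\log m}\le C_0W(Y)$.
- **(F3) Gaussian concentration.** For a real Lipschitz function $\varphi$, $\log\mathbb Ee^{\varphi(g)}\le\mathbb E\varphi(g)+\frac12\operatorname{Lip}(\varphi)^2$.
- **(F4) Change of measure.** For bounded measurable $\varphi$, $\mathbb E_P\varphi\le\mathrm{KL}(P\|P_0)+\log\mathbb E_{P_0}e^\varphi$.

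### A.2 Assumptions

We may take $M\succ0$. Indeed, raising all eigenvalues below $L/D$ to $L/D$ at most doubles $\tau$, which affects only the constant $C$. Assumption 4 then says that every map
$$y\mapsto M^{-1/2}\nabla f_s(M^{-1/2}y;\xi)\quad\text{is 1-Lipschitz.} \tag{4}$$
Averaging over $\xi$ gives
$$\|\nabla F_s(x)-\nabla F_s(x')\|^2\le L\|x-x'\|_M^2, \tag{5}$$
and the same holds for $F$.

Fix a parameter $\kappa>0$ and define
$$A=(\tau M^{-1}+\kappa I)^{-1}.$$
An eigenvalue $\lambda$ of $M$ corresponds to the eigenvalue $\lambda/(\tau+\kappa\lambda)$ of $A$. Hence
$$\operatorname{tr}A\le1,\qquad\|A\|\le1/\kappa,\qquad M\preceq L(d+\kappa)A. \tag{6}$$
Let $V=A^{1/2}\mathbb B$, so that $\|x\|_A=\sup_{v\in V}\langle v,x\rangle$. Let $|V|$ be the image of $V$ under the coordinatewise absolute value.

### A.3 Auxiliary lemmata / inequalities

**Lemma A.1.** *Let $X$ have independent centered coordinates in $[-1,1]$, and let $Y$ be $V$ or $|V|$. For every $\theta\ge0$,*
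$$\mathbb E\exp\Big(\theta\kappa\sup_{v\in Y}\langle v,X\rangle\Big)\le e^{(2\theta+\theta^2)\kappa}.$$

*Proof.* The function of $X$ inside the expectation is convex. Its expectation does not decrease if we replace each $X_j$ by an independent random sign, and then each sign by $\sqrt{\pi/2}\,g_j$. The second replacement is Jensen's inequality, since $\mathbb E[\sqrt{\pi/2}\,g_j\mid\operatorname{sign}g_j]=\operatorname{sign}g_j$.

By (6) and (F1), $W(Y)\le1$ and $Y\subset\kappa^{-1/2}\mathbb B$. So (F3) bounds the logarithm of the expectation by $(\sqrt{\pi/2}\,\theta+\pi\theta^2/4)\kappa$. ∎

The next lemma controls the rounding error over a whole ellipsoid, although the error is discontinuous.

**Lemma A.2.** *Fix $x\in\mathbb R^D$ and $b\in B$. With probability at least $1-e^{-3\kappa}$ over $u$,*
$$\|e_b(x+u+M^{1/2}z)\|_A\le36\Delta\qquad\text{for all }z\text{ with }\|z\|\le\kappa\Delta/\sqrt\tau .$$

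*Proof.* Rescale so that $\Delta=1$. Put $\alpha=\sqrt{\kappa/\tau}$ and $a_j=\alpha\sqrt{M_{jj}}$, so that $\sum_ja_j^2\le\kappa$. Let $\chi_j(y)$ be the indicator that $y_j$ is within $a_j$ of a threshold. Define
$$\Phi(y)=\|e_b(y)\|_A+3\Delta_b\sup_{v\in|V|}\langle v,\chi(y)\rangle .$$

*Step 1: domination by a Gaussian average.* Let $\zeta=\alpha M^{1/2}g$, so that $\zeta_j\sim\mathcal N(0,a_j^2)$. We claim that, for all $y$ and $j$,
$$|e_b(y)_j-\mathbb E\,e_b(y+\zeta)_j|\le3\Delta_b\,\mathbb E\chi_j(y+\zeta). \tag{7}$$
If $a_j\ge\Delta_b/2$, then $\chi_j\equiv1$ and the left side is at most $\Delta_b$.

Suppose $a_j<\Delta_b/2$, and let $\Psi$ be the standard Gaussian upper tail. Since $\mathbb E\zeta_j=0$, the left side of (7) equals $|Q(y,b)_j-\mathbb EQ(y+\zeta,b)_j|$. This is at most $\Delta_b$ times the expected number of thresholds crossed.

A threshold at distance $ra_j$ from $y_j$ is crossed with probability $\Psi(r)$. For $r\ge0$ we have $\Psi(r+1)\le e^{-1/2}\Psi(r)$, and so $\Psi(r)\le3(\Psi(r)-\Psi(r+1))$. The last difference is at most the probability that $y_j+\zeta_j$ lies within $a_j$ of this threshold. These windows are disjoint, so summing over thresholds proves (7).

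Multiply (7) by $|v_j|$, sum over $j$, and take the supremum over $v\in V$. This gives
$$\|e_b(y)\|_A\le\mathbb E_g\Phi(y+\alpha M^{1/2}g). \tag{8}$$

*Step 2: an exponential moment.* Fix $y$. By Assumption 5, the coordinates of $2e_b(y+u)$ are independent, centered and in $[-1,1]$. The same holds for $\chi(y+u)-\mathbb E\chi(y+u)$. Let $S_1$ be the supremum in Lemma A.1 for the first vector over $V$, and $S_2$ that for the second vector over $|V|$. Both are nonnegative.

Since $\mathbb E\chi_j(y+u)\le2a_j/\Delta_b$, every $v\in|V|$ satisfies
$$3\Delta_b\langle v,\mathbb E\chi(y+u)\rangle\le6\|v\|\,\|a\|\le6 .$$
Thus $\Phi(y+u)\le6+S_1/2+3S_2$. By Cauchy–Schwarz and Lemma A.1,
$$\mathbb E_ue^{\kappa\Phi(y+u)}\le e^{6\kappa}\big(\mathbb Ee^{\kappa S_1}\big)^{1/2}\big(\mathbb Ee^{6\kappa S_2}\big)^{1/2}\le e^{(6+3/2+24)\kappa}\le e^{32\kappa}.$$

*Step 3: uniformity in $z$.* Let $Z(u)=\mathbb E_g\exp(\kappa\Phi(x+u+\alpha M^{1/2}g))$. By Step 2, Fubini's theorem and Markov's inequality, $Z(u)\le e^{35\kappa}$ with probability at least $1-e^{-3\kappa}$.

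For $\|z\|\le\kappa/\sqrt\tau$, the divergence of $\mathcal N(z,\alpha^2I)$ from $\mathcal N(0,\alpha^2I)$ is $\|z\|^2/(2\alpha^2)\le\kappa/2$. On the event above, (8) and (F4) give, for all such $z$,
$$\kappa\|e_b(x+u+M^{1/2}z)\|_A\le\kappa\,\mathbb E_g\Phi\big(x+u+M^{1/2}(z+\alpha g)\big)\le\frac\kappa2+\log Z(u)\le36\kappa .\qquad∎$$

We next need a notion of size that can be propagated through the updates. For nonempty bounded $Y\subset\mathbb R^D$, define
$$\mathcal C(Y)=\inf\big\{a+W(Y_0)/\sqrt\kappa\ :\ a\ge0,\ Y_0\text{ bounded},\ Y\subset Y_0+a\mathbb B\big\}.$$

**Lemma A.3.** *The functional $\mathcal C$ has the following properties.*

1. *It is monotone, translation invariant, zero on singletons, and subadditive under Minkowski sums. Also $\mathcal C(\psi(Y))\le\operatorname{Lip}(\psi)\,\mathcal C(Y)$ for Lipschitz $\psi:\mathbb R^D\to\mathbb R^D$.*
2. *$\mathcal C(\{M^{1/2}x:\|x\|_A\le r\})\le2r\sqrt\tau$.*
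3. *If $Y$ lies in a subspace of dimension $m$, it can be partitioned into at most $9^m$ parts $Y'$, each with $\mathcal C(Y')\le\mathcal C(Y)/2$.*
4. *If $\mathcal C(Y)<\rho$, then $Y$ is covered by at most $e^\kappa$ balls of radius $C_0\rho$.*

*Proof.* (1) Width is translation invariant and additive under Minkowski sums. For the last claim, use (F1) and $\psi(Y_0+a\mathbb B)\subset\psi(Y_0)+\operatorname{Lip}(\psi)a\mathbb B$.

(2) The set equals $r(\tau I+\kappa M)^{1/2}\mathbb B$. Comparing support functions shows that it lies in $r\sqrt\kappa M^{1/2}\mathbb B+r\sqrt\tau\,\mathbb B$. Finally, $W(M^{1/2}\mathbb B)\le\sqrt\tau$.

(3) Taking the closed convex hull does not change $\mathcal C$. So the symmetric convex set $E=\overline{\operatorname{conv}}(Y-Y)$ has $\mathcal C(E)\le2\mathcal C(Y)$, and a translate of $E$ contains $Y$. On the span of $E$, consider the norm with unit ball $E$. By comparison of volumes, a maximal $\frac14$-separated subset of $E$ has at most $9^m$ points. Thus at most $9^m$ translates of $E/4$ cover $Y$, and $\mathcal C(E/4)\le\mathcal C(Y)/2$.

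(4) Choose $Y_0$ and $a$ with $a+W(Y_0)/\sqrt\kappa<\rho$, and put $\epsilon=C_0(\rho-a)$. By (F2), a maximal $\epsilon$-separated subset of $Y_0$ has at most $e^\kappa$ points. The balls of radius $\epsilon+a\le C_0\rho$ around them cover $Y$. ∎

Now fix all draws of clients, bit-widths and mini-batches, so that the run is a function of $u$. We list $N$ rounding operations in the order of their rounds. Round $t$ contributes first the roundings of $w_t$ at all $b\in B$, and then its $nK$ local roundings in order of local step. Operation $i$ rounds a point $x_i(u)$ at bit-width $b_i$. Put
$$r_i(u)=e_{b_i}(x_i(u)),\qquad z_i(u)=M^{-1/2}\big(x_i(u)-\bar w-u\big),$$
$$U_i=\big\{u\in[-\Delta,\Delta]^D:\ \|u\|_A\le36\Delta\ \text{ and }\ \|r_{i'}(u)\|_A\le36\Delta\text{ for all }i'<i\big\}.$$

**Lemma A.4.** *There is an absolute constant $C_1$ such that the following holds for $\kappa\ge\kappa_0:=C_1d(1+h)\log(2+h)$. For each $i$, the set $z_i(U_i)$ is covered by at most $e^{2\kappa}$ balls of radius $\kappa\Delta/\sqrt\tau$.*

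*Proof.* Fix $i$, let $t^*$ be its round, and assume that $U_i$ is nonempty. For a map $X$ and a nonempty set $U\subset U_i$, write $\mathcal C_U(X)=\mathcal C(X(U))$. Put
$$\omega=360\sqrt\tau\Delta,\qquad z^t=M^{-1/2}(w_t-w_1).$$
Call $U$ *tame at round $t$* if $\mathcal C_U(Mz^t)\le\omega/2$.

*Step 1: one round on a tame set.* For a local operation $i'<i$, let $p_{i'}$ be $M^{-1/2}$ times the mini-batch gradient computed there. By (4), $p_{i'}$ is a fixed 1-Lipschitz function of
$$M^{1/2}Q(x_{i'},b_{i'})=M^{1/2}\bar w+M^{1/2}(u+r_{i'})+Mz_{i'} .$$
On $U_i$ we have $\|u+r_{i'}\|_A\le72\Delta$. Parts 1 and 2 of Lemma A.3 therefore give
$$\mathcal C_U(p_{i'})\le144\sqrt\tau\Delta+\mathcal C_U(Mz_{i'})=\tfrac25\omega+\mathcal C_U(Mz_{i'}).$$

Suppose $i'$ belongs to round $t$ and $U$ is tame at round $t$. The vector $z_{i'}$ equals $z^t$ minus $\eta_c$ times the sum of that client's earlier vectors $p$ in this round. By induction over local steps,
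$$\mathcal C_U(p_{i'})\le\tfrac25\omega+\tfrac12\omega+L\eta_cK\omega\le\omega. \tag{9}$$
For $t<t^*$ we have $z^{t+1}=z^t-\eta\bar p_t$, where $\bar p_t$ is the average of the $nK$ vectors $p$ of round $t$. Hence $\mathcal C_U(\bar p_t)\le\omega$.

*Step 2: partitions that stay tame.* Let $J\ge0$ be the least integer with $2^J>6(J+1)h$. Then $J+1=O(\log(2+h))$. For $0\le\ell\le J$ put
$$\lambda_\ell=L2^{-\ell},\qquad\gamma_\ell=6(J+1)\eta\lambda_\ell .$$
For $\ell<J$, let $P_\ell$ be the spectral projector of $M$ for the interval $(\lambda_\ell/2,\lambda_\ell]$. Let $P_J$ be the projector for $(0,\lambda_J]$. The choice of $J$ gives $\gamma_JT<1$.

We build successively finer partitions $\Pi_1=\{U_i\},\Pi_2,\dots,\Pi_{t^*}$ of $U_i$. To obtain $\Pi_{t+1}$ from $\Pi_t$, repeat the following operation $\lfloor\gamma_\ell t\rfloor-\lfloor\gamma_\ell(t-1)\rfloor$ times for each $\ell$. For every current cell $U$, partition its image under $P_\ell Mz^{t+1}$ by Lemma A.3(3), and split $U$ into the preimages of the parts. The operation is never performed for $\ell=J$.

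Let $c_\ell(t)=\max_{U\in\Pi_t}\mathcal C_U(P_\ell Mz^t)$. We show by induction that all cells of $\Pi_t$ are tame at round $t$. This holds for $t=1$ because $z^1=0$. If it holds through round $t<t^*$, then Step 1 and $\|P_\ell M\|\le\lambda_\ell$ give
$$c_\ell(t+1)\le2^{-(\lfloor\gamma_\ell t\rfloor-\lfloor\gamma_\ell(t-1)\rfloor)}\big(c_\ell(t)+\eta\lambda_\ell\omega\big),$$
and the same recursion holds at all earlier rounds. Unroll it, using $\lfloor\gamma_\ell t\rfloor-\lfloor\gamma_\ell(t-m)\rfloor\ge\gamma_\ell m-1$:
$$c_\ell(t+1)\le\eta\lambda_\ell\omega\sum_{m\ge1}2^{1-\gamma_\ell m}\le\frac{2\eta\lambda_\ell\omega}{\gamma_\ell\log2}\le\frac{\omega}{2(J+1)} .$$
Summing over the $J+1$ levels shows that all cells of $\Pi_{t+1}$ are tame at round $t+1$.

*Step 3: counting.* Level $\ell$ is split at most $\gamma_\ell T$ times. For $\ell<J$ we have $\lambda_\ell\operatorname{rank}P_\ell\le2\operatorname{tr}(P_\ell M)$. Therefore
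$$\log|\Pi_{t^*}|\le\log9\sum_{\ell<J}\gamma_\ell T\operatorname{rank}P_\ell\le12(\log9)(J+1)\,dh\le\kappa$$
when $C_1$ is large enough.

The vector $z_i$ is a linear combination of earlier vectors $p_{i'}$. The absolute values of the coefficients sum to at most $\eta T+\eta_cK<(1+h)/L$. Every $U\in\Pi_{t^*}$ is tame at all rounds up to $t^*$, by monotonicity. So (9) gives $\mathcal C_U(z_i)<(1+h)\omega/L$.

By Lemma A.3(4), $z_i(U)$ is covered by at most $e^\kappa$ balls of radius
$$C_0(1+h)\omega/L=360\,C_0\,d(1+h)\,\Delta/\sqrt\tau .$$
This is at most $\kappa\Delta/\sqrt\tau$ when $C_1$ is large enough. Taking the union over the cells finishes the proof. ∎

**Lemma A.5.** *Under the hypotheses of Theorem 3.1, $\ \mathbb E\max_{i\le N}\|r_i\|_M^2\le LD_{\rm eff}R^2$.*

*Proof.* Condition on all draws except $u$, and let $\kappa\ge\kappa_0$. The covers in Lemma A.4 are then deterministic. For each center $z^\circ$ of the $i$-th cover, apply Lemma A.2 with $x=\bar w+M^{1/2}z^\circ$ and $b=b_i$. A union bound gives
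$$\Pr\big(u\in U_i,\ \|r_i\|_A>36\Delta\big)\le e^{2\kappa}e^{-3\kappa}=e^{-\kappa}.$$
Lemma A.1 with $\theta=1$ also gives $\Pr(\|u\|_A>36\Delta)\le e^{-\kappa}$. Consider the first index at which the bound $36\Delta$ fails. By (6),
$$\Pr\Big(\max_i\|r_i\|_M^2>36^2L\Delta^2(d+\kappa)\Big)\le(N+1)e^{-\kappa}\qquad\text{for all }\kappa\ge\kappa_0 .$$
Integrating this tail yields
$$\mathbb E\max_i\|r_i\|_M^2\le36^2L\Delta^2\big(d+\kappa_0+\log(N+1)+1\big).$$
The bound $\|r_i\|_M^2\le LDR^2$ always holds. Together the two bounds prove the claim. ∎

### A.4 Proof of Theorem 3.1

Put $\beta^2=L^2D_{\rm eff}R^2$. By (5) and Lemma A.5,
$$\mathbb E\max_{i,s}\|\nabla F_s(x_i+r_i)-\nabla F_s(x_i)\|^2\le\beta^2. \tag{10}$$
Under Assumptions 1–3 alone, (10) holds with $D_{\rm eff}=D$ by smoothness. This proves (3). The rest of the proof uses only (10) and Assumptions 1 and 2.

Define
$$\epsilon^s_{t,k}=\nabla F_s(Q(w^s_{t,k},b))-\nabla F_s(w_t),$$
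and let $\epsilon_t$ be its average over $s\in\mathcal S_t$ and $k<K$. The server update is
$$w_{t+1}=w_t-\eta\big(\nabla F(w_t)+\epsilon_t+\zeta_t\big),$$
where $\zeta_t$ is the client-sampling error plus the averaged mini-batch noise. The mini-batch noises are martingale differences given $\mathcal S_t$. Hence, conditionally on the history before round $t$, which includes $u$, the vector $\zeta_t$ has mean zero and second moment at most $\sigma^2$.

**Descent.** Smoothness and $L\eta\le\frac12$ give
$$\begin{aligned}\mathbb EF(w_{t+1})&\le\mathbb E\Big[F(w_t)-\eta\langle\nabla F(w_t),\nabla F(w_t)+\epsilon_t\rangle+L\eta^2\|\nabla F(w_t)+\epsilon_t\|^2\Big]+L\eta^2\sigma^2\\&\le\mathbb E\Big[F(w_t)-\frac\eta2\|\nabla F(w_t)\|^2+\frac\eta2\|\epsilon_t\|^2\Big]+L\eta^2\sigma^2 .\end{aligned}$$
For a family of random vectors $Y^s_t$, define the norm
$$\|Y\|_{\rm av}^2=\frac1T\sum_t\mathbb E\,\frac1n\sum_{s\in\mathcal S_t}\|Y_t^s\|^2 .$$
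Let $G^2$ be the left side of (2), and let $X=\max_{k<K}\|\epsilon_{\cdot,k}\|_{\rm av}$. Both are finite, by Assumptions 1 and 2 and induction over the steps. Telescoping and Jensen's inequality give
$$G\le\sqrt{2\delta/(\eta T)+2L\eta\sigma^2}+X. \tag{11}$$

**Bounding $X$.** A local gradient is the sum of $\nabla F_s(w_t)$, $\epsilon^s_{t,k}$ and the mini-batch noise. The first summand has norm $\|\cdot\|_{\rm av}$ at most $G+\sigma_g$. Therefore
$$\|w^s_{t,k}-w_t\|_{\rm av}\le\eta_cK\big(G+\sigma_g+X+\sigma_l/\sqrt K\big).$$
Put $a=L\eta_cK\le\frac1{10}$. Smoothness and (10) imply
$$X\le\beta+a(G+X+\sqrt2\,\nu).$$
Solving for $X$ and substituting into (11), we obtain
$$(1-2a)G\le\sqrt{2\delta/(\eta T)+2L\eta\sigma^2}+\sqrt2\,a\nu+\beta .$$
Squaring and using $3/(1-2a)^2\le75/16<5$ proves (2). ∎

### A.5 Proof of Corollary 3.2

Here $h=h_*\ge1$ and $L\eta_cK\le L\eta=h_*/T\le\frac1{10}$, so Theorem 3.1 applies. We have
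$$\frac{\delta}{\eta T}=L^2\Delta^2dh_*=L\Delta\sqrt{\delta\tau}.$$
Since $dh_*\ge1$ and $N\ge2+h_*$, we also have $D_{\rm eff}\le Cdh_*\log N$. Finally, $\sigma^2\le\nu^2/n$. Substituting these into (2) gives the claim. ∎

## B Proof of Theorem 3.3

Replacing $F(w)$ by $\Delta^{-2}F(\Delta w)$ and $\delta$ by $\delta/\Delta^2$, we may assume $\Delta=1$. We write $Q$ for the quantizer.

**Construction for (a).** Weak curvature will carry $m$ coordinates to a threshold and leave them there. One further coordinate keeps the gradient large until they arrive. Put
$$m=\min\{D-1,\lfloor\sqrt{\delta\tau}/L\rfloor\}.$$
Then $m\ge d$ and $m\ge\frac12\min\{D,\sqrt{\delta\tau}/L\}$. Define
$$\lambda=\frac L4,\qquad\mu=\frac{\tau}{4m}\le\lambda,\qquad\gamma=\frac{\lambda\sqrt m}{8},\qquad Y=\Big\lceil\frac{2\gamma}\mu+2\sqrt m\Big\rceil,\qquad v=\frac{\mathbf 1}{\sqrt m}\in\mathbb R^m .$$
The loss depends only on the first $m+1$ coordinates $(y,x)\in\mathbb R\times\mathbb R^m$:
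$$F(y,x)=H(y)+\frac\mu2\|x-\mathbf 1\|^2+\frac\lambda2\big(y-Y+\langle v,\mathbf 1-x\rangle\big)_+^2,$$
$$H(y)=\int_y^\infty\min\{\gamma,\lambda(Y-y')_+\}\,dy' .$$
It is convex, and $F^*=F(Y,\mathbf 1)=0$. Its Hessian is dominated by
$$M=\operatorname{diag}(\lambda,\mu I_m)+\lambda(1,-v)(1,-v)^\top .$$
This matrix has norm at most $3\lambda\le L$ and trace $3L/4+\tau/4\le\tau$.

On the initial cell the last term of $F$ vanishes, because $\frac12+\frac32\sqrt m\le Y$. Using $\tau\le Lm$, we get
$$F(w_1)\le\gamma\Big(Y+\frac12\Big)+\frac{9\tau}{32}\le\frac{L^2m^2}{128\tau}+\frac{7Lm}{64}+\frac{9\tau}{32}\le\frac{L^2m^2}{\tau}\le\delta .$$

**The trajectory.** First run the algorithm without the last term of $F$, so that the coordinates decouple.

A local step adds $\eta_c\mu$ to $x_j$ if $Q(x_j)=0$, and nothing if $Q(x_j)=1$. So a round that starts with $x_j<\frac12$ increases $x_j$ by at most $\eta\mu\le\frac14$. Since $\eta_s\ge1$, either the increase is exactly $\eta\mu$ or the round ends with $x_j\ge\frac12$. Thus all local and server iterates have $x_j\in[-\frac12,\frac34]$. After $T_0=\lceil1/(\eta\mu)\rceil\le2/(\eta\mu)$ rounds, $Q(x)=\mathbf 1$ forever.

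The coordinate $y$ is nondecreasing in each update, and its local values lie between consecutive server values. It does not move if $Q(y)=Y$. Since $|H'|$ is nonincreasing, a round that starts with $Q(y)\le Y-1$ increases $y$ by at most $\min\{\eta\gamma,(Y-Q(y))/4\}$. Such a round ends with $y<Y-\frac14$. Hence $Q(y)\le Y$ always. During the first $T_0$ rounds, we also have $Q(y)\le1+2\gamma/\mu\le Y-\sqrt m$.

It follows that
$$Q(y)-Y+\langle v,\mathbf 1-Q(x)\rangle\le0$$
at every step, because the inner product is at most $\sqrt m$ in the first $T_0$ rounds and zero afterwards. So the omitted term has zero gradient at every queried point, and this trajectory is also the trajectory for $F$.

**The gradient.** Every server iterate has $\langle v,\mathbf 1-x\rangle\ge\sqrt m/4$. There are two cases.

- If $y\le Y-\sqrt m/8$, then $H'(y)=-\gamma$. The last term of $F$ is constant along $(1,v)$, so $\langle\nabla F,(1,v)\rangle\le-\gamma$.
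- If $y>Y-\sqrt m/8$, then the positive part in $F$ is at least $\sqrt m/8$, so $\langle\nabla F,(0,v)\rangle\le-\gamma$.

In both cases $\|\nabla F(w_t)\|^2\ge\gamma^2/2=2^{-11}L^2m$. This proves (a).

**Construction for (b).** Put $m=\min\{D,\lfloor\delta/L\rfloor\}\ge1$ and
$$F(w)=\frac{L}{2m}\Big(\sum_{j\le m}w_j\Big)^2,\qquad w_1=\tfrac14\mathbf 1 .$$
Then $F(w_1)=Lm/32\le\delta$. Since $Q(w_1)=0$ and $\nabla F(0)=0$, the algorithm never moves. Hence, for every $t$,
$$\|\nabla F(w_t)\|^2=\frac{L^2m}{16}\ge2^{-5}\min\{L^2D,\ L\delta\}.\qquad∎$$
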